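# Exponential Instability of ℓ₁ Spline Interpolation of Order Three and Higher

Claude

*Autonomous unpublished manuscript*

***Abstract*—The representer theorem of Unser, Fageot, and Gupta shows that minimizing the ℓ₁ norm of $n$th-order differences under $M$ linear constraints yields discrete splines with at most $M$ adaptive knots. We prove that this description cannot be supplemented with a stability bound that is uniform in $M$, even when the measurements are the samples at every $q$th integer. For each fixed $n\ge3$ and $q\ge2$, we construct two data vectors that are exponentially close in $M$ and whose solution sets are a constant distance apart. Penalized least squares behaves in the same way, whereas orders one and two, and ℓ₂ regularization of any order, admit uniformly stable interpolators. We also determine what is gained by accepting a cost within a factor $1+\varepsilon$ of the minimum. Once $M$ exceeds a constant times $\log(1/\varepsilon)$, the worst-case ℓ₁ condition number of the set of acceptable interpolants is of exact order $1/\varepsilon$.**

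***Index Terms*—Representer theorem, discrete splines, ℓ₁-norm minimization, higher-order total variation, condition number.**

## I. Introduction

Quadratic regularization reconstructs a signal from its samples with a spline whose knots are fixed in advance. The ℓ₁ alternative, which goes back to Mangasarian and Schumaker [2], lets the data choose the knots. Unser, Fageot, and Gupta [1] explained this behavior through a general representer theorem. When the regularization operator is the $n$th-order difference $\mathrm D^n$, the extreme solutions are discrete splines of degree $n-1$ with at most $M$ knots, where $M$ is the number of measurements [1, Th. 19 and Sec. IV-E]. There are counterparts in the continuum [3], [4] and for general convex regularizers [5].

These theorems give the form of a solution but not its dependence on the data. For uniform samples, the ℓ₂ interpolant is stable independently of $M$, and the influence of a sample decays exponentially with distance. We ask whether the ℓ₁ theorem can be strengthened to include such properties.

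For each $M$, the ℓ₁ solution set is a Lipschitz function of the data, by Hoffman's bound [6]; see [7] for a recent general treatment. The difficulty is the size of the constant. Del Aguila Pla, Neumayer, and Unser [8] obtain explicit stability estimates for ℓ$_p$ penalties with $1<p<\infty$, and note that the constant for $p=1$ is hard to bound in concrete problems. Exponential complexity is known for the Lasso path, with matrices designed for the purpose [9]. For splines, the second-order case is well understood and benign: linear interpolation is always optimal, and the continuous-domain solution set is described in [10].

The closest result at higher orders is due to Cibulka, Matoušek, and Paták [11]. They show that the existence of an interpolant with a convex derivative cannot be decided from proper subsets of the data, and that it can hinge on a doubly exponentially small shift of one sample. They remark that their nonlocality argument extends to odd orders and leave even orders open. These results concern feasibility under a shape constraint and do not bound the distance between minimizers.

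We settle the stability question for discrete splines, for every order $n$ and every sampling period $q\ge2$. Consider the interpolants whose cost is within a factor $1+\varepsilon$ of the minimum, where $0\le\varepsilon\le1$. Let $\kappa$ be the worst-case ratio of the ℓ₁ distance between two such sets to the ℓ₁ distance between their data. For $n\le2$, we have $\kappa\le q$. For $n\ge3$, we prove that

$$c\min\{\varepsilon^{-1},e^{cM}\}\le\kappa\le C\min\{\varepsilon^{-1},e^{CM}\},$$

where $c,C>0$ depend only on $n$ and $q$. The lower bound holds for the closest pair of points in the two sets, so no choice among the solutions avoids it. The upper bound holds even for the Hausdorff distance.

Section II sets up the problem and works out the smallest unstable case. Section III constructs two competing solutions on the whole integer line for all $n\ge3$ and $q\ge2$. Section IV transfers them to finitely many samples and contains the main results, Theorems 6 and 8. It also treats penalized least squares and gives a stable near-optimal interpolator.

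## II. Motivation: Fixed Versus Adaptive Knots

### A. Setting

Fix $n\ge1$ and $q\ge2$. The letters $c,C$ denote positive constants that depend only on $n,q$ and may change from line to line. We write $\mathrm Dx[k]=x[k+1]-x[k]$ and $\mathrm Hx[m]=x[qm]$, and $\delta$ is the unit impulse.

Let $M>n$ and let $I=\{m_0,\dots,m_1\}$ have $M-n$ elements. The data $y\in\mathbb R^M$ are indexed by $m_0,\dots,m_1+n$, and the signal $x$ by $qm_0,\dots,q(m_1+n)$. The problem is

$$\min_x\|\mathrm D^nx\|_1\quad\text{s.t.}\quad \mathrm Hx=y.\tag{1}$$

It is equivalent to the interpolation problem on $\mathbb Z$ in [1], because $x$ can be continued by polynomials at no cost. We denote by $\mathcal V_\varepsilon(y)$ the set of feasible signals whose cost is at most $1+\varepsilon$ times the minimum. The knots of $x$ are the points of the support of $\mathrm D^nx$.

Put $K=n(q-1)$ and define the discrete B-spline $b$ by

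$$\sum_kb[k]\zeta^k=(1+\zeta+\dots+\zeta^{q-1})^n.$$

Its values on $\{0,\dots,K\}$ are positive integers. Moreover, $b[K-k]=b[k]$ and $\sum_mb[k-qm]=q^{n-1}$. Set

$$\mathrm Bu[m]=\sum_kb[k-qm]u[k],\qquad \mathrm B^*a=\sum_ma[m]\,b[\cdot-qm].$$

Factoring $(\zeta^q-1)^n$ shows that $\mathrm D^n\mathrm H=\mathrm B\mathrm D^n$.

The vector $u=\mathrm D^nx$ is indexed by $\Omega=\{qm_0,\dots,qm_1+K\}$, and we extend it by zero. Let $\mathrm B_Iu$ be the restriction of $\mathrm Bu$ to $I$. The map $x\mapsto u$ is a bijection from the interpolants of $y$ onto the solutions of $\mathrm B_Iu=\mathrm D^ny$, since the samples fix the polynomial part of $x$. The minimum in (1) is therefore $J(\mathrm D^ny)$, where

$$J(d)=\min\{\|u\|_1:u\in\mathbb R^\Omega,\ \mathrm B_Iu=d\}.$$

On each stretch of $n+1$ consecutive samples, $x$ is determined by the local values of $\mathrm D^nx$ and $\mathrm Hx$. Summing over the stretches gives

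$$\|x\|_1\le C(\|\mathrm D^nx\|_1+\|\mathrm Hx\|_1).\tag{2}$$

The operator $\mathrm B$ has a banded right inverse. Indeed, let $x^\circ[k]=\binom{k/q-1}{n-1}$ for $k\ge n$ and $x^\circ[k]=0$ otherwise. Its samples $y^\circ$ satisfy $\mathrm D^ny^\circ=\delta$. Hence $r=\mathrm D^nx^\circ$, which is supported in $\{0,\dots,n-1\}$, satisfies $\mathrm Br=\delta$. With $C_0=\|r\|_1$, we obtain

$$\mathrm Rd=\sum_md[m]\,r[\cdot-qm],\qquad \mathrm{BR}d=d,\qquad\|\mathrm Rd\|_1\le C_0\|d\|_1.\tag{3}$$

The operator $\mathrm R$ maps $\mathbb R^I$ into $\mathbb R^\Omega$.

*Definition 1 (Certificate):* A certificate is a sequence $p=\mathrm B^*a$ with $\|p\|_\infty\le1$. It certifies $v$ if $p[k]v[k]=|v[k]|$ for all $k$.

Since $a[m]=\langle p,r[\cdot-qm]\rangle$, every certificate satisfies

$$|\langle p,u\rangle|\le C_0\|\mathrm Bu\|_1\qquad\text{for all }u\in\ell_1(\mathbb Z).\tag{4}$$

### B. The Stable Cases

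Every interpolant has cost at least $q^{1-n}\|\mathrm D^ny\|_1$. This value is attained by sample-and-hold interpolation when $n=1$ and by linear interpolation when $n=2$. Both rules are linear and local, with ℓ₁ operator norm at most $q$.

If the norm in (1) is replaced by the ℓ₂ norm, then $u=\mathrm B_I^*(\mathrm B_I\mathrm B_I^*)^{-1}\mathrm D^ny$ for every $n$. The Gram matrix is banded, and its spectrum stays in a fixed compact subset of $(0,\infty)$ because $\mathrm B$ and $\mathrm R$ are bounded on ℓ₂. The entries of its inverse therefore decay exponentially, uniformly in $M$ [12]. By (2), the ℓ₂ interpolator has ℓ₁ operator norm at most $C$. The instability found below is thus not caused by an ill-conditioned system matrix.

### C. A Third-Order Example

Take $n=3$ and $q=2$, so that $b=(1,3,3,1)$. The data $y^\circ$ form a one-sided parabola, equal to $(m-1)(m-2)/2$ for $m\ge1$ and to zero otherwise.

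*Proposition 2:* Let $\ell\ge1$ and $I=\{-\ell,\dots,\ell\}$, so that $M=2\ell+4$. Define $v^+[2m+2]=(-1)^m3^{-m-1}$ for $0\le m<\ell$, with $v^+=0$ elsewhere, and let $v^-=v^+[3-\cdot]$. After a suitable change of size $3^{-\ell}$ in the last sample of $y^\circ$, problem (1) has a unique solution, and $\mathrm D^3x=v^+$. After such a change in the first sample instead, it has a unique solution, and $\mathrm D^3x=v^-$.

*Proof:* We have $\mathrm Bv^\pm=\delta-(-3)^{-\ell}\delta[\cdot\mp\ell]$, which corresponds to the stated changes. Let $a[m]=(-1)^m(1-3^{|m|-\ell})/2$ on $I$ and $a=0$ elsewhere. Then $p=\mathrm B^*a$ satisfies $p[3-k]=p[k]$ and vanishes for $k\ge2\ell+2$. For $0\le m<\ell$,

$$p[2m+2]=(-1)^m,\qquad p[2m+3]=(-1)^m(4\cdot3^{m-\ell}-1).$$

Thus $p$ certifies both $v^+$ and $v^-$. If $\mathrm B_Iu=\mathrm B_Iv^\pm$, then $\|u\|_1\ge\langle p,u\rangle=\|v^\pm\|_1$, and equality forces $u$ to vanish wherever $|p|<1$. The remaining columns of $\mathrm B_I$ form a bidiagonal matrix, with one column for each pair of consecutive rows. They are independent, which proves uniqueness. ∎

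The two solutions have all their knots on opposite sides of the center. Since $(v^+-v^-)[2]=1/3$, they differ by at least $1/24$ at a point near the center. With 72 samples, this is caused by perturbations smaller than $10^{-16}$ at the two ends.

## III. Analysis on the Integer Line

The example relies on each column of $\mathrm B$ having only two nonzero entries. For general $n$ and $q$, we replace the explicit calculation by information on the zeros of the symbols of $\mathrm B$.

### A. Preliminaries

Define the Laurent polynomials

$$E_k(\zeta)=\sum_mb[k-qm]\zeta^m.$$

They are discrete versions of Schoenberg's exponential splines [13]. They satisfy

$$E_{k+q}=\zeta E_k,\qquad E_{K-k}(\zeta)=E_k(1/\zeta),\qquad E_k(1)=q^{n-1}.\tag{5}$$

For $w\in\ell_1(\mathbb Z)$ and $|\zeta|=1$, we also have

$$\sum_m\mathrm Bw[m]\,\zeta^m=\sum_kw[k]E_k(\zeta).\tag{6}$$

Zeros of Laurent polynomials are always taken in $\mathbb C\setminus\{0\}$. For a rational function $F$ with no pole on the unit circle, $F_{[j]}$ denotes the coefficient of $\zeta^j$ in its expansion on that circle.

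A real rational function is a *Pick function* if its imaginary part is nonnegative in the upper half-plane. Such a function has the form [15]

$$F(\zeta)=A_0+A_1\zeta+\sum_i\frac{\rho_i}{\beta_i-\zeta},\qquad A_1\ge0,\quad\rho_i>0,\quad\beta_i\in\mathbb R.\tag{7}$$

*Lemma 3 (Symbols):* Let $n\ge2$.

1. The zeros of $E_k$ are negative and simple. If $k\not\equiv l\pmod q$, then $E_k$ and $E_l$ have no common zero.
2. If $k<l<k+q$, then $E_l/E_k$ is a Pick function.
3. The maximum of $E_k(-1)$ over $k$ is positive and is attained exactly on $\{\lfloor K/2\rfloor,\lceil K/2\rceil\}+2q\mathbb Z$.

The interlacing expressed by the first two items is known; see, for instance, [14]. Appendix A proves the form needed here. We also use two elementary facts.

- **(P)** If a real Laurent polynomial $f$ has only positive zeros and $f(1)>0$, then $(1/f)_{[j]}\ge0$ for all $j$. Indeed, $f$ is a positive multiple of a monomial times factors $1-\beta\zeta^{\pm1}$ with $0<\beta<1$.
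- **(D)** If $F$ has no pole in $\nu^{-1}<|\zeta|<\nu$, where $\nu>1$, and only simple poles on the boundary, then $F_{[j]}=O(\nu^{-|j|})$. This follows from partial fractions.

### B. Competing Solutions

The next result provides two minimizers $w^\pm$ with the same data. It also provides certificates that distinguish their truncations by an exponentially small margin. The margin and the decay of $w^\pm$ have the same rate $\nu$, which is what leads to the exact order $1/\varepsilon$.

*Proposition 4 (Competing Solutions):* Let $n\ge3$ and $q\ge2$. There are a number $\nu>1$, integers $k^+\not\equiv k^-\pmod{2q}$, sequences $w^\pm$, a certificate $s$, and a finite linear combination $\gamma$ of the sequences $b[\cdot-qm]$ with the following properties.

1. $|w^\pm[k]|\le C\nu^{-|k|/q}$, $\mathrm Bw^+=\mathrm Bw^-$, and $\langle\gamma,w^+\rangle=1$.
2. The sequence $s$ certifies $w^+$ and $w^-$, and $s=1$ on $\{k^+,k^-\}+2q\mathbb Z$.
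3. For every sufficiently large integer $\ell$, there are certificates $p^\pm$ such that $p^\pm[k]=s[k]$ whenever $|k|\le q\ell$ and $k\in\operatorname{supp}w^\pm\cup(k^\pm+2q\mathbb Z)$. Moreover,

$$\min\{|p^+[k]|,|p^-[k]|\}\le1-c\nu^{-\ell}\qquad\text{for all }k\in\operatorname{supp}\gamma.\tag{8}$$

*Proof:* The assumption $n\ge3$ enters through the inequality $K\ge2q-1$. Put $L=\ell+n$. In both cases below we construct $p^+$ and set $p^-=p^+[K-\cdot]$. This is again a certificate, by the symmetry of $b$.

**Case 1: $K$ is odd.** Let $k^\pm=(K\pm1)/2$ and $f_\pm(\zeta)=E_{k^\pm}(-\zeta)$. Then $f_-(\zeta)=f_+(1/\zeta)$ and $f_\pm(1)>0$. Put $s[k]=E_k(-1)/f_+(1)$. By Lemma 3, $s[k^\pm+qj]=(-1)^j$, and $|s|\le1-c$ at all other points.

*The rate.* The function $Q=f_-/f_+$ is a Pick function, because it is the reciprocal of $E_{k^+}/E_{k^-}$ evaluated at $-\zeta$. Its poles are nonnegative, and the nonzero ones are the zeros of $f_+$. It satisfies $Q(1)=1$ and $Q(1/\zeta)=1/Q(\zeta)$.

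Since $k^+\ge q$, the Laurent polynomial $f_+$ has at least two terms, and hence a zero $\beta>0$, with $\beta\ne1$. If $\beta<1$, then $Q(1/\beta)=0$. As $Q$ increases between poles, it then has a pole in $(1,1/\beta)$. In either case, $Q$ has a smallest pole $\nu$ in $(1,\infty)$. On $[1,\nu)$ we have $f_+>0$ and $Q\ge1$. By symmetry, neither $f_+$ nor $f_-$ vanishes in $(\nu^{-1},\nu)$.

*The solutions.* Define

$$w^\pm[k^\pm+qj]=(-1)^j(1/f_\pm)_{[j]},$$

with $w^\pm=0$ elsewhere. Equation (6) gives $\mathrm Bw^\pm=\delta$. Items 1 and 2 now follow from (D) and (P), with $\gamma=b$.

*The certificates.* Let $g[j]=\sum_{m>L-j}(1/f_+)_{[m]}$ and $t=\sum_j(-1)^jg[j]\,b[\cdot-qj]$. Then $\|t\|_\infty\le C$, and multiplication of the Laurent series gives

$$(-1)^jt[k^++qj]=\mathbf 1_{j>L},\qquad(-1)^jt[k^-+qj]=\sum_{m>L-j}Q_{[m]}.$$

Expanding (7) shows that $Q_{[m]}\ge c\nu^{-m}$ for $m\ge1$ and $Q_{[m]}\le0$ for $m\le-1$. The last sum is therefore at least $c\nu^{j-L}$ when $j\le L$, and at least $Q(1)=1$ when $j>L$.

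Hence $p^+=s-\eta t$ is a certificate for a small $\eta>0$ independent of $\ell$. It agrees with $s$ at $k^++qj$ for $j\le L$. Its modulus is at most $1-c\nu^{-\ell}$ at the points of $\{0,\dots,K\}$ outside $k^++q\mathbb Z$. Reflection exchanges the two classes $k^\pm+q\mathbb Z$, which proves item 3.

**Case 2: $K$ is even.** Take $s=1$, which is a certificate by (5). Put $k_0=K/2\ge q$ and $f=E_{k_0}$. The zeros $-\alpha_i$ of $f$ form a nonempty set that is invariant under inversion, and $f(-1)>0$. Let $\alpha$ be the least $\alpha_i>1$.

For Laurent polynomials $g,h$, define a Laurent polynomial in $\mu=\zeta^2$ by

$$\{g,h\}(\mu)=\frac{g(\zeta)h(-\zeta)-g(-\zeta)h(\zeta)}{2\zeta},$$

and put $\Delta_l=\{E_l,f\}$. From (5),

$$\Delta_{k_0}=0,\qquad\Delta_{l+2q}=\mu\Delta_l,\qquad\Delta_{K-l}(\mu)=\mu^{-1}\Delta_l(1/\mu).\tag{9}$$

Lemma 3 gives $\Delta_l(1)=q^{n-1}(f(-1)-E_l(-1))/2>0$ for $l\not\equiv k_0\pmod{2q}$.

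*The rate.* Let $k_0<l<k_0+q$ and apply (7) to $E_l/f$. Every $-\alpha_i$ is a pole. There is no pole at zero, because the quotient is positive on $(0,\infty)$. Consequently,

$$\Delta_l(\mu)=f(\zeta)f(-\zeta)\Big(A_1+\sum_i\frac{\rho_i}{\alpha_i^2-\mu}\Big).$$

The poles of the last factor cancel the zeros of $f(\zeta)f(-\zeta)$. That last factor is nonreal off the real axis and positive for $\mu\le0$, so all zeros of $\Delta_l$ are positive. On $(\alpha^{-2},\alpha^2)$, it increases from $-\infty$ to $\infty$ with positive derivative, while $f(\zeta)f(-\zeta)>0$. Thus $\Delta_l$ has exactly one zero $\mu_l$ in this interval. This zero is simple, it is less than one, and $\Delta_l>0$ on $(\mu_l,\alpha^2)$.

Let $k^-$ be an index $l$ for which $\mu_l$ is largest. Write $\mu_{k^-}=\nu^{-2}$ and put $k^+=K-k^-$. By (9), the sequence

$$t[l]=\Delta_l(\nu^2)$$

is nonnegative and vanishes on $\{k_0,k^+\}+2q\mathbb Z$. It is positive on $\{k_0+1,\dots,k_0+q\}+2q\mathbb Z$, where for the last class we use $\Delta_{k_0+q}=f(\zeta)f(-\zeta)$. Moreover, $t=\mathrm B^*a$ with

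$$a[m]=\frac{\nu^mf(-\nu)-(-\nu)^mf(\nu)}{2\nu},\qquad |a[m]|\le C\nu^m.$$

*The solutions.* Expanding the brackets verifies the identity

$$\frac{1}{\Delta_{k^+}}E_{k^+}-\frac{1}{\Delta_{k^-}}E_{k^-}+\frac{\{E_{k^+},E_{k^-}\}}{\Delta_{k^+}\Delta_{k^-}}E_{k_0}=0.$$

Let $z[k^++2qj]$, $z[k^-+2qj]$, and $z[k_0+2qj]$ be the coefficients of $\mu^j$ in the three respective multipliers, signs included. Set $z=0$ elsewhere. Then $|z[k]|\le C\nu^{-|k|/q}$ by (D), and $\mathrm Bz=0$ by (6). By (P), $z$ is nonnegative on the first class and nonpositive on the second. The sequences $w^\pm=\max(\pm z,0)$ are therefore supported in $\{k_0,k^\pm\}+2q\mathbb Z$, and $\mathrm Bw^+=\mathrm Bw^-$.

Let $\gamma[l]$ be the constant coefficient of $\Delta_l=\sum_mb[l-qm]\{\zeta^m,f\}$. Only finitely many of the brackets $\{\zeta^m,f\}$ have a nonzero constant coefficient, so $\gamma$ has the required form. It vanishes on $k_0+2q\mathbb Z$. Hence $\langle\gamma,w^+\rangle$ is the constant coefficient of $(1/\Delta_{k^+})\Delta_{k^+}$, which is one. This proves items 1 and 2.

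*The certificates.* Put

$$p^+=\sum_{|m|\le L}\big(q^{1-n}-\eta\nu^{-L}a[m]\big)\,b[\cdot-qm].$$

Suppose that the truncation omits no nonzero term at $k$, as is the case for $-q\ell\le k\le q\ell+K$. Then $p^+[k]=1-\eta\nu^{-L}t[k]\in[1-C\eta,1]$. At any other $k$, we have $-C\eta\le p^+[k]\le1-q^{1-n}+C\eta$. So $p^+$ is a certificate for a small $\eta>0$ independent of $\ell$, and $p^\pm=1$ at the required points. Finally, $\operatorname{supp}\gamma$ is finite, and at each of its points either $t[k]$ or $t[K-k]$ is positive. This gives (8) for large $\ell$. ∎

## IV. Analysis for Finitely Many Samples

### A. Boundary Effects

We shift the indices so that $I\supseteq\{-N,\dots,N\}$, where $N=\lfloor(M-n-1)/2\rfloor$. The certificates of Section III may involve rows of $\mathrm B$ outside $I$, which the finite problem does not constrain. The next lemma, proved in Appendix B, shows that near-minimizers almost satisfy these extra equations.

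*Lemma 5:* There is $\theta>0$, depending only on $n,q$, with the following property. Let $N\ge\ell+n$, and let $v$ be supported in $\{-q\ell,\dots,q\ell\}$. Suppose that $u\in\mathbb R^\Omega$ satisfies

$$\|\mathrm B_I(u-v)\|_1\le\tau,\qquad\|u\|_1\le J(\mathrm B_Iu)+\tau.$$

Then $\|u\|_1\le\|v\|_1+C\tau$ and

$$\|\mathrm B(u-v)\|_1\le C\big(\tau+e^{-\theta(N-\ell)}\|v\|_1\big).$$

### B. The Instability Theorem

*Theorem 6 (Distant Perturbations):* Let $n\ge3$ and $q\ge2$, and let $\nu$ be as in Proposition 4. There are positive constants $\ell_0,c_1,C_1$, depending only on $n,q$, such that the following holds. For all integers $\ell\ge\ell_0$ and $M\ge C_1\ell$, there are data $y^\pm\in\mathbb R^M$ with

$$\|\mathrm D^ny^\pm\|_1\le C,\qquad\|y^+-y^-\|_1\le C\nu^{-\ell},\qquad y^+[m]=y^-[m]\ \text{ for }|m|\le\ell-C.$$

If $0\le\varepsilon\le c_1\nu^{-\ell}$ and $\|\hat y^\pm-y^\pm\|_1\le c_1\nu^{-\ell}$, then all $x^\pm\in\mathcal V_\varepsilon(\hat y^\pm)$ satisfy

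$$\max_{|k|\le C}|x^+[k]-x^-[k]|\ge c.$$

*Proof:* *Construction of the data.* Simply truncating $w^\pm$ would produce data whose difference can grow polynomially. We prevent this by correcting the moments at each end.

Let $z=w^+-w^-$ and $z_1=z\mathbf 1_{k>q\ell}$. Choose $n+1$ points in $(q\ell-C,q\ell]$ that belong alternately to $k^++2q\mathbb Z$ and $k^-+2q\mathbb Z$. The moments of $z_1$ about $q\ell$ of orders less than $n$ are $O(\nu^{-\ell})$. Solving a Vandermonde system gives a sequence $e_1$ on the chosen points, with $\|e_1\|_1\le C\nu^{-\ell}$, such that $z_1-e_1$ annihilates polynomials of degree less than $n$.

The divided-difference weights on these points also annihilate such polynomials, and their signs alternate. By adding a multiple of them of size $O(\nu^{-\ell})$, we make $e_1$ nonnegative on the first class and nonpositive on the second.

Summing $n$ times from $+\infty$ now gives $z_1-e_1=\mathrm D^n\xi_1$ with $|\xi_1[k]|\le C\nu^{-k/q}$. The vanishing moments ensure that $\xi_1[k]=0$ for $k\le q\ell-C$. Treat $z_2=z\mathbf 1_{k<-q\ell}$ in the same way to obtain $e_2$ and $\xi_2$. Define

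$$v^\pm=w^\pm\mathbf 1_{|k|\le q\ell}+\max\big(\pm(e_1+e_2),0\big).$$

For large $\ell$, these sequences are supported in $\{-q\ell,\dots,q\ell\}$ and have bounded ℓ₁ norm, and $\langle\gamma,v^+\rangle=1$. Both $s$ and $p^\pm$ certify $v^\pm$. Furthermore, $v^+-v^-=z-\mathrm D^n(\xi_1+\xi_2)$.

Choose $y^+$ with $\mathrm D^ny^+=\mathrm B_Iv^+$, and put $y^-=y^++\mathrm H(\xi_1+\xi_2)$ on the sample indices. Since $\mathrm Bz=0$, we have $\mathrm D^ny^-=\mathrm B_Iv^-$. The three properties of the data follow.

*Separation of the solutions.* In this part, the constants $C$ do not depend on the choice of $c_1\le1$. The vectors $u^\pm=\mathrm D^nx^\pm$ satisfy the hypotheses of Lemma 5 with $v=v^\pm$ and $\tau=Cc_1\nu^{-\ell}$. Given $c_1$, take $C_1$ so large that $N\ge\ell+n$ and $e^{-\theta(N-\ell)}\le c_1\nu^{-\ell}$. Then

$$\|\mathrm B(u^\pm-v^\pm)\|_1\le Cc_1\nu^{-\ell},\qquad\|u^\pm\|_1\le\|v^\pm\|_1+Cc_1\nu^{-\ell}.\tag{10}$$

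By (4) and the equality $\langle p^\pm,v^\pm\rangle=\|v^\pm\|_1$,

$$\sum_k(1-|p^\pm[k]|)\,|u^\pm[k]|\le\|u^\pm\|_1-\langle p^\pm,u^\pm\rangle\le Cc_1\nu^{-\ell}.$$

Together with (8), this gives $\min\{|u^+[k]|,|u^-[k]|\}\le Cc_1$ on $\operatorname{supp}\gamma$. On the other hand, (10) gives $\langle\gamma,u^+\rangle\ge1-Cc_1$. Therefore

$$1-Cc_1\le\langle\gamma,u^+\rangle\le Cc_1+C\max_{k\in\operatorname{supp}\gamma}|u^+[k]-u^-[k]|.$$

For small $c_1$, the maximum is at least $c$. Since $u^+-u^-=\mathrm D^n(x^+-x^-)$, the signals differ by at least $2^{-n}c$ within $n$ steps of $\operatorname{supp}\gamma$. ∎

In particular, for large $M$, any rule that solves (1) exactly must consult samples at a distance proportional to $M$ in order to reconstruct the center of the signal. Since the conclusion holds on neighborhoods of $y^\pm$, discarding a set of data of measure zero does not remove the instability.

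### C. The Condition Number

Solutions need not be unique, so we consider both a weak and a strong notion of sensitivity.

*Definition 7 (Condition Numbers):* With $x$ ranging over $\mathcal V_\varepsilon(y)$ and $x'$ over $\mathcal V_\varepsilon(y')$, set

$$\underline\kappa(M,\varepsilon)=\sup_{y\ne y'}\min_x\min_{x'}\frac{\|x-x'\|_1}{\|y-y'\|_1},\qquad\overline\kappa(M,\varepsilon)=\sup_{y\ne y'}\max_x\min_{x'}\frac{\|x-x'\|_1}{\|y-y'\|_1}.$$

Every rule that selects a point of $\mathcal V_\varepsilon(y)$, sparse or not, has Lipschitz constant at least $\underline\kappa$. The number $\overline\kappa$ is the Lipschitz constant of $\mathcal V_\varepsilon$ for the Hausdorff distance.

*Theorem 8 (Optimality Versus Stability):* Let $n\ge3$ and $q\ge2$. For all $M>n$ and $0\le\varepsilon\le1$, with $0^{-1}=\infty$,

$$c\min\{\varepsilon^{-1},e^{cM}\}\le\underline\kappa(M,\varepsilon)\le\overline\kappa(M,\varepsilon)\le C\min\{\varepsilon^{-1},e^{CM}\}.$$

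*Proof:* *Lower bound.* Let $X=\min\{\varepsilon^{-1},\nu^{M/C_1}\}$, and let $\ell$ be the largest integer with $\nu^\ell\le c_1X$. If $\ell\ge\ell_0$, Theorem 6 applies and gives $\underline\kappa\ge c\nu^\ell\ge cX$. Otherwise $X\le C$, and it suffices to note that $\underline\kappa\ge1$, because a signal contains its samples.

*The bound $C/\varepsilon$.* By (2), it is enough to work with $u=\mathrm D^nx$ and $d=\mathrm D^ny$. We use Robinson's convex-combination argument [16]. Suppose that $\mathrm B_Iu=d$ and $\|u\|_1\le(1+\varepsilon)J(d)$. For $d'\ne d$, put $h=C_0\|d-d'\|_1$ and $J'=J(d')$. By (3), $|J(d)-J'|\le h$. Thus $u_1=u+\mathrm R(d'-d)$ is feasible for $d'$, and

$$\|u_1\|_1\le(1+\varepsilon)J'+3h.$$

Let $u_2$ be an exact minimizer for $d'$ and let $\sigma=3h/(\varepsilon J'+3h)$. The feasible vector $u'=(1-\sigma)u_1+\sigma u_2$ has norm at most $(1+\varepsilon)J'$, and

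$$\|u'-u\|_1\le h+\sigma(3J'+3h)\le10h/\varepsilon.$$

*The bound $Ce^{CM}$.* We use the following form of Hoffman's bound, obtained from [17, Th. 10.5] and Cramer's rule. Let $A$ be an integer matrix with $P$ columns and all minors bounded by $\Lambda$ in modulus. If $A\xi\le g$ and the system $A\xi'\le g'$ is feasible, then the latter has a solution with $\|\xi-\xi'\|_\infty\le P\Lambda\|g-g'\|_\infty$.

Apply this to the system

$$u_\pm\ge0,\qquad\mathrm B_I(u_+-u_-)=d,\qquad\sum_k(u_+[k]+u_-[k])\le(1+\varepsilon)J(d).$$

Its matrix has at most $2qM$ integer columns, each of Euclidean norm at most $C$. Hadamard's inequality gives $\Lambda\le e^{CM}$. The right-hand side is $C$-Lipschitz in $d$, which completes the proof. ∎

Thus the condition number of exact minimization is $e^{\Theta(M)}$. When $M\ge C\log(1/\varepsilon)$, both condition numbers are of exact order $1/\varepsilon$.

### D. Penalized Least Squares

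In practice, the constraint in (1) is often relaxed to

$$\min_x\|y-\mathrm Hx\|_2^2+\lambda\|\mathrm D^nx\|_1.\tag{11}$$

The fitted samples are then given by a proximal map, which is nonexpansive in ℓ₂. This does not protect the values between the samples.

*Corollary 9:* Let $n\ge3$, $q\ge2$, $\lambda>0$, and $M\ge C$. There are data $\tilde y^\pm$ with $\|\mathrm D^n\tilde y^\pm\|_\infty\le C\lambda$ and $\|\tilde y^+-\tilde y^-\|_1\le C\lambda e^{-cM}$ such that any corresponding solutions of (11) satisfy $\|x^+-x^-\|_\infty\ge c\lambda$.

*Proof:* By homogeneity, assume that $\lambda=2$. Take $y^\pm$ and $v^\pm$ from the proof of Theorem 6, with $\ell=\lfloor c_2M\rfloor$ for a small constant $c_2>0$. Let $\Phi(y)=J(\mathrm D^ny)$, which is a seminorm.

Apply Lemma 5 with $\tau=0$ to $v=v^++v^-$ and an exact minimizer $u$ for $\mathrm B_Iv$. Since $s$ certifies both $v^+$ and $v^-$, inequality (4) gives

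$$\Phi(y^++y^-)\ge\langle s,u\rangle\ge\Phi(y^+)+\Phi(y^-)-\sigma,\qquad\sigma=Ce^{-\theta(N-\ell)}.$$

Let $g$ be a subgradient of $\Phi$ at $y^++y^-$. Then $\|g\|_\infty\le C$, the function $\Psi=\Phi-\langle g,\cdot\rangle$ is nonnegative, and $\Psi(y^\pm)\le\sigma$.

Set $\tilde y^\pm=y^\pm+g$. A solution $x^\pm$ of (11) belongs to $\mathcal V_0(\hat y^\pm)$, where $\hat y^\pm$ minimizes $\|y^\pm-\cdot\|_2^2+2\Psi$. Hence $\|\hat y^\pm-y^\pm\|_1\le\sqrt{2M\sigma}$. This is at most $c_1\nu^{-\ell}$ when $c_2$ is small and $M$ is large, so Theorem 6 applies. ∎

### E. Stable Near-Optimal Interpolation

The upper bound in Theorem 8 concerns sets. A single interpolation rule can also be made stable independently of $M$, although our bound for it is weaker.

*Proposition 10:* For $0<\varepsilon\le1$, there is a map $y\mapsto x(y)\in\mathcal V_\varepsilon(y)$ with ℓ₁ Lipschitz constant at most $C\varepsilon^{-2}$. Each value of $x(y)$ depends only on the samples within distance $C/\varepsilon$.

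*Proof:* For an integer $L\ge1$, consider the partition of unity $\varphi_i(\xi)=\max(0,1-|\xi/L-i|)$. Put

$$I_i=\{m\in I:|m-iL|\le L+n\},\qquad\Omega_i=\{k\in\Omega:|k/q-iL|\le L+2n\}.$$

For $e$ supported in $I_i$, let $J_i(e)$ be the least ℓ₁ norm of a solution of $\mathrm B_Iu=e$ supported in $\Omega_i$. Let $\mathcal W_i(e)$ be the set of such solutions with norm at most $(1+\varepsilon/3)J_i(e)$. Since $\mathrm R$ maps $\mathbb R^{I_i}$ into $\mathbb R^{\Omega_i}$, the proof of Theorem 8 shows that $\mathcal W_i$ is $(C/\varepsilon)$-Lipschitz for the Hausdorff distance.

The Steiner point of a compact convex subset of $\mathbb R^P$ belongs to that set and is $\sqrt P$-Lipschitz for the Euclidean Hausdorff distance [18, Ch. 2]. It is therefore $P$-Lipschitz in ℓ₁. Let $d=\mathrm D^ny$, let $u_i$ be the Steiner point of $\mathcal W_i(\varphi_id)$, and set $u=\sum_iu_i$. Then $\mathrm B_Iu=d$, and $d\mapsto u$ is $(CL/\varepsilon)$-Lipschitz.

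To bound the cost, let $w$ be an exact minimizer for $d$ and put $w_i=\varphi_i(\cdot/q)w$. The vector $w_i+\mathrm R(\varphi_id-\mathrm B_Iw_i)$ is admissible for $J_i(\varphi_id)$. Whenever $b[k-qm]\ne0$, we have $\sum_i|\varphi_i(m)-\varphi_i(k/q)|\le2n/L$. It follows that

$$\sum_iJ_i(\varphi_id)\le(1+C/L)J(d).$$

With $L=\lceil3C/\varepsilon\rceil$, we obtain $\|u\|_1\le(1+\varepsilon/3)^2J(d)\le(1+\varepsilon)J(d)$. The signal is recovered locally from $u$ and $y$, and (2) gives its Lipschitz bound. ∎

## V. Conclusion

The ℓ₁ representer theorem of [1] has the same form at every order, but the stability of the solutions does not. For uniform sampling with any period $q\ge2$, orders one and two admit exact, local, uniformly stable interpolators. From order three on, every exact rule has a Lipschitz constant that is at least exponential in the number of samples. For large $M$, allowing a relative excess cost $\varepsilon$ lowers the condition number to order $1/\varepsilon$ and no further.

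These are worst-case results for fixed $n$ and $q$. They do not address random data or the continuous limit $q\to\infty$, and we have not determined the best exponential rate. For a single near-optimal rule, the best Lipschitz constant that is uniform in $M$ lies between $c\varepsilon^{-1}$ and $C\varepsilon^{-2}$. We do not know whether such a rule can also be required to use at most $M$ knots.

## Appendix A: Proof of Lemma 3

We indicate the order by a superscript. We have $E^{(1)}_k=\zeta^{\lfloor k/q\rfloor}$ and

$$E^{(n)}_k=\sum_{i=0}^{q-1}E^{(n-1)}_{k-i},\qquad E^{(n)}_k-E^{(n)}_{k-1}=(1-\zeta^{-1})E^{(n-1)}_k.\tag{12}$$

*Nonreal $\zeta$.* Let $\arg\zeta=\phi\in(0,\pi)$. We claim that the numbers $E_k(\zeta)$ are nonzero and have nondecreasing arguments $\phi_k$, with $\phi_{k+q}=\phi_k+\phi$. This is clear at order one. If it holds at order $n-1$, then the terms with indices $k-q,\dots,k$ lie in a sector of opening $\phi<\pi$. The sum of the middle $q-1$ terms is nonzero. Adding the first term to it cannot increase its argument, and adding the last cannot decrease it. The two results are $E^{(n)}_{k-1}$ and $E^{(n)}_k$, which proves the claim.

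This gives item 2. The zeros of $E_k$ are therefore real, and they are negative because its coefficients are nonnegative.

*Negative $\zeta$.* We claim that, for some $j$, we have $E_k(\zeta)>0$ for $j<k<j+q$ and $E_{j+q}(\zeta)\ge0$. At order one, take $j=-1$. Suppose that the claim holds at order $n-1$. By (12), $E^{(n)}_k$ increases strictly on $j\le k\le j+q-1$ and weakly at the next step. Since $E^{(n)}_{j+q}=\zeta E^{(n)}_j$, it starts negative and ends positive. The last index in $[j,j+q)$ at which it is nonpositive then satisfies the claim at order $n$.

Thus at most one residue class modulo $q$ vanishes at $\zeta$. Every zero of $E_k$ is consequently a pole of $E_{k+1}/E_k$ of the same order, and it is simple by (7). This proves item 1.

*The point $\zeta=-1$.* Write $e_n(\xi)=E_k^{(n)}(-1)$ with $\xi=k-n(q-1)/2$. By (5), $e_n$ is even and $e_n(\xi+q)=-e_n(\xi)$. Suppose that $e_{n-1}>0$ for $|\xi|<q/2$, as is true of $e_1$. Then (12) gives

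$$e_n(\xi)-e_n(\xi-1)=-2e_{n-1}\big(\xi-\tfrac12-\tfrac q2\big)<0\qquad\text{for }0<\xi-\tfrac12<q.$$

Hence $e_n$ decreases strictly on its lattice points in $[0,q]$. Since $e_n(q-\xi)=-e_n(\xi)$, it is positive for $|\xi|<q/2$. This closes the induction and proves item 3. ∎

## Appendix B: Proof of Lemma 5

The first bound follows from $J(\mathrm B_Iu)\le\|v\|_1+C_0\tau$. For the second, put $d=\mathrm B_Iu$ and

$$\omega[k]=\min\{1,e^{\theta(|k|/q-N+n)}\}.$$

The vector $(1-\omega)u+\mathrm R\mathrm B_I(\omega u)$ is feasible for $d$. The near-optimality of $u$ therefore gives

$$\|\omega u\|_1\le\tau+C_0\|\mathrm B_I(\omega u)\|_1.$$

Whenever $b[k-qm]\ne0$, we have $|\omega[k]-\omega[qm]|\le(e^{\theta n}-1)\omega[k]$. Hence

$$\|\mathrm B_I(\omega u)\|_1\le\sum_{m\in I}\omega[qm]\,|d[m]|+q^{n-1}(e^{\theta n}-1)\|\omega u\|_1.$$

Choose $\theta>0$ so that $C_0q^{n-1}(e^{\theta n}-1)\le1/2$. The sequence $\mathrm Bv$ is supported in $|m|\le\ell+n$, and $\|d-\mathrm B_Iv\|_1\le\tau$. The last two inequalities then yield

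$$\|\omega u\|_1\le C\big(\tau+e^{-\theta(N-\ell)}\|v\|_1\big).$$

A row $m\notin I$ of $\mathrm B$ involves only indices with $|k|>q(N-n)$, where $v=0$ and $\omega=1$. These rows contribute at most $q^{n-1}\|\omega u\|_1$ to $\|\mathrm B(u-v)\|_1$, and the rows in $I$ contribute at most $\tau$. ∎

## References

[1] M. Unser, J. Fageot, and H. Gupta, "Representer theorems for sparsity-promoting ℓ₁ regularization," *IEEE Trans. Inf. Theory*, vol. 62, no. 9, pp. 5167–5180, 2016.

[2] O. L. Mangasarian and L. L. Schumaker, "Discrete splines via mathematical programming," *SIAM J. Control*, vol. 9, no. 2, pp. 174–183, 1971.

[3] S. D. Fisher and J. W. Jerome, "Spline solutions to L¹ extremal problems in one and several variables," *J. Approx. Theory*, vol. 13, pp. 73–83, 1975.

[4] M. Unser, J. Fageot, and J. P. Ward, "Splines are universal solutions of linear inverse problems with generalized TV regularization," *SIAM Rev.*, vol. 59, no. 4, pp. 769–793, 2017.

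[5] C. Boyer, A. Chambolle, Y. De Castro, V. Duval, F. de Gournay, and P. Weiss, "On representer theorems and convex regularization," *SIAM J. Optim.*, vol. 29, no. 2, pp. 1260–1281, 2019.

[6] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, pp. 263–265, 1952.

[7] P. Yang, W. Yao, and J. Zhang, "A composite representation theorem for solution mappings in regularized composite optimization with applications to Hausdorff Lipschitz stability," arXiv:2610.17105, 2026.

[8] P. del Aguila Pla, S. Neumayer, and M. Unser, "Stability of image-reconstruction algorithms," *IEEE Trans. Comput. Imag.*, vol. 9, 2023, arXiv:2206.07128.

[9] J. Mairal and B. Yu, "Complexity analysis of the Lasso regularization path," in *Proc. Int. Conf. Mach. Learn.*, 2012.

[10] T. Debarre, Q. Denoyelle, M. Unser, and J. Fageot, "Sparsest piecewise-linear regression of one-dimensional data," *J. Comput. Appl. Math.*, vol. 406, 2022, arXiv:2003.10112.

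[11] J. Cibulka, J. Matoušek, and P. Paták, "Three-monotone interpolation," *Discrete Comput. Geom.*, vol. 54, 2015, arXiv:1404.4731.

[12] S. Demko, W. F. Moss, and P. W. Smith, "Decay rates for inverses of band matrices," *Math. Comp.*, vol. 43, pp. 491–499, 1984.

[13] I. J. Schoenberg, *Cardinal Spline Interpolation*. SIAM, 1973.

[14] K. Jochemko, "On the real-rootedness of the Veronese construction for rational formal power series," *Int. Math. Res. Not.*, 2018.

[15] W. F. Donoghue, Jr., *Monotone Matrix Functions and Analytic Continuation*. Springer, 1974.

[16] S. M. Robinson, "An application of error bounds for convex programming in a linear space," *SIAM J. Control*, vol. 13, pp. 271–273, 1975.

[17] A. Schrijver, *Theory of Linear and Integer Programming*. Wiley, 1986.

[18] Y. Benyamini and J. Lindenstrauss, *Geometric Nonlinear Functional Analysis*, vol. 1. Amer. Math. Soc., 2000.
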